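# Horizon-Free Self-Concordance of Expected Barrier Recourse Functions with Quadratic Penalties Is Equivalent to a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multistage stochastic convex programs whose constraints are deterministic and whose stagewise independent noise enters through quadratic penalties. Self-concordant barriers are added inside the expectation, with barrier parameter $\mu$. Let $\kappa$ be the Poincaré constant of the noise. We show that for $\mu\ge2\kappa$ the expected barrier recourse function of every stage is $\mu$-self-concordant, with third derivatives taken almost everywhere. This holds for all horizons, dimensions and barriers. In this range, and given exact derivatives, the iteration bound for first stage path following depends on the sum of the complexity values over the stages only.

Conversely, for every $\mu<\kappa$ there are instances whose self-concordance parameter deteriorates exponentially with the horizon. Hence a parameter valid for all horizons and barriers exists, for some $\mu$, if and only if the noise satisfies a Poincaré inequality. Every log-concave distribution satisfies one. No finitely supported distribution with more than one atom does.

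## 1 Introduction

This paper asks when the self-concordance of barrier recourse functions survives an arbitrarily long sequence of expectations. The decisions are vectors $x_1,\dots,x_T$, and $z_t=(x_1,\dots,x_t)$ is their history. The random vectors $\xi_2,\dots,\xi_T$ are independent with finite second moments, and $\xi_t$ is observed just before $x_t$ is chosen. The problem is

$$\inf\ \mathbb E\Big[\sum_{t=1}^T c_t^Tx_t+\frac12\sum_{t=2}^T|A_tz_t-\xi_t|^2\Big]\quad s.t.\ z_t\in G_t,\ t=1,\dots,T,\tag{1}$$

over nonanticipative policies. Here $|\cdot|$ is the Euclidean norm. Each $G_t$ is an open convex set with a self-concordant barrier $B_t$ of complexity value $\vartheta_t\ge1$. We assume that a feasible trajectory exists, and that every section $\{x_t:(z_{t-1},x_t)\in G_t\}$ is bounded.

The form (1) covers random right-hand sides whose artificial variables are penalized quadratically. It also covers random linear costs on decisions that carry a strictly convex quadratic cost. Deterministic linear equations can be removed by parametrizing their solutions. Complete recourse is not required.

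For $\mu>0$ put $\eta_{T+1}=0$. The expected barrier recourse functions and the first stage objective are

$$\begin{aligned}\eta_t(z_{t-1},\mu)&=\mathbb E\min_{x_t}\Big[c_t^Tx_t+\mu B_t(z_t)+\tfrac12|A_tz_t-\xi_t|^2+\eta_{t+1}(z_t,\mu)\Big],\\ f(x_1,\mu)&=c_1^Tx_1+\mu B_1(x_1)+\eta_2(x_1,\mu).\end{aligned}\tag{2}$$

Barrier recourse functions were analyzed by Zhao [16] for two-stage linear programs and by Mehrotra and Özevin [11] for semidefinite programs. Chen and Mehrotra [5], whose work is our starting point, treated general barriers on finite multistage trees. They give the barrier of every node the weight $\mu$. This preserves self-concordance, but the complexity value is a sum over all nodes, so it is typically exponential in $T$.

In (2) the barrier of a node is instead weighted by its probability. This makes sense for continuous distributions, and the complexity values add only over the stages. The difficulty moves to self-concordance, which averaging does not preserve. On a finite tree the argument of [5] yields only the parameter $\mu\pi_{\min}$, where $\pi_{\min}$ is the smallest scenario probability. Mehrotra and Özevin [12] obtained a scenario-independent bound for two-stage weighted barriers under an additional probabilistic self-concordance hypothesis. Bounds in terms of a dimension are available if one changes the barrier [9, 10], but these do not concern (2).

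We show that one number governs the behavior of (2). The *Poincaré constant* $\kappa(\xi)$ is the least $\kappa$ such that

$$\operatorname{Var}\psi(\xi)\le\kappa\,\mathbb E|\nabla\psi(\xi)|^2\tag{3}$$

for all smooth compactly supported $\psi$. It is $\infty$ if there is no such $\kappa$. Self-concordance is understood as in Definition 2.1 below.

**Theorem 1.1** *If $\mu\ge2\max_t\kappa(\xi_t)$, then $f(\cdot,\mu)$ and all the functions $\eta_t(\cdot,\mu)$ in (2) are $\mu$-self-concordant.*

**Theorem 1.2** *Let $\xi$ have finite second moments, and let $0<\mu<\kappa(\xi)$. There are constants $n$ and $C$, depending only on $\mu$ and the law of $\xi$, with the following property. For every $J\ge1$ there is an instance of (1) with $T=J(n+1)+1$ stages, in which the $\xi_t$ are copies of $\xi$, such that:*

*(i) $x_1$ is a scalar, and every $\vartheta_t$ and the dimension of every $x_t$ are at most $C$;*

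*(ii) $f(\cdot,\mu)$ is not $\alpha$-self-concordant for any $\alpha>C4^{-J}$.*

*If $\mu$ is less than the largest eigenvalue of the covariance matrix of $\xi$, the sets $G_t$ can be taken to be polyhedra with logarithmic barriers.*

**Corollary 1.1** *Let $\xi$ have finite second moments. There exist $\mu,\alpha>0$ such that $f(\cdot,\mu)$ is $\alpha$-self-concordant for every instance of (1) driven by copies of $\xi$ if and only if $\kappa(\xi)<\infty$. The infimum of such $\mu$ lies in $[\kappa(\xi),2\kappa(\xi)]$.* □

For a Gaussian vector, $\kappa$ is the largest eigenvalue of the covariance matrix. For a log-concave vector in $\mathbb R^m$ it is at most $O(\ln(m+1))$ times this eigenvalue [8]. For independent components it is the largest of their constants [1].

In contrast, $\kappa=\infty$ for a distribution with $K$ atoms, $2\le K<\infty$: take $\psi$ locally constant near each atom. The tree then has $K^{T-1}$ scenarios. By Theorem 1.2, the worst-case parameter over all barriers decays at least like a power of this number, however close the atoms are. Thus discretizing the noise destroys a guarantee that the continuous problem has.

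Other derivative bounds have been propagated through stochastic dynamic programs. Carroll and Kimball [3] propagate a lower bound on a third derivative ratio in one-dimensional consumption problems. Chaintron, Conforti and Eichinger [4] obtain time-uniform Hessian bounds for quadratic Hamilton–Jacobi–Bellman equations. Our proof of Theorem 1.1 sharpens the partial minimization argument of [5]. Minimization leaves a surplus in the self-concordance inequality, and (3) shows that this surplus covers the loss from averaging.

Theorem 1.2 uses the central limit theorem on a test function that violates (3). This idea comes from the characterization of dimension-free concentration by Gozlan, Roberto and Samson [7]. We also use Fleming's logarithmic transformation [6].

Section 2 treats a single expectation. Section 3 proves Theorem 1.1 and studies the dependence on $\mu$. Section 4 analyzes a prototype path following algorithm. Section 5 proves Theorem 1.2, and Section 6 lists what remains open.

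## 2 Two-Stage Stochastic Convex Programs

### 2.1 Two-Stage Barrier Recourse Problem

For a convex function $F$ write $\|h\|_z^2=\nabla^2F(z)[h,h]$. The Hessian is allowed to be singular.

**Definition 2.1** *A closed convex function $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with nonempty open domain is self-concordant if it has a locally Lipschitz Hessian on its domain and*

$$|\nabla^3F(z)[h,h,h]|\le2\|h\|_z^3\quad\text{for almost every }z\text{ and all }h.\tag{4}$$

*It is $\alpha$-self-concordant if $F/\alpha$ is self-concordant. A self-concordant $F$ is a barrier with complexity value $\vartheta$ if $(\nabla F(z)^Th)^2\le\vartheta\|h\|_z^2$ for all $z$ and $h$.*

For $C^3$ functions this is the definition of Nesterov and Nemirovskii [14]. By Fubini's theorem and continuity of the Hessian, (4) is equivalent to

$$\big|\|h\|_{z+h}^2-\|h\|_z^2\big|\le2\int_0^1\|h\|_{z+th}^3\,dt\tag{5}$$

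for all segments in the domain. Sums and affine substitutions preserve self-concordance when the resulting domain is nonempty.

We use three standard facts [13, Section 4.1]. Wherever (4) holds,

$$|\nabla^3F(z)[h_1,h_2,h_3]|\le2\|h_1\|_z\|h_2\|_z\|h_3\|_z.\tag{6}$$

Let $r=\|w-z\|_z$. If $r<1$, then $w\in\operatorname{dom}F$ and

$$(1-r)^2\nabla^2F(z)\preceq\nabla^2F(w)\preceq(1-r)^{-2}\nabla^2F(z),\tag{7}$$

$$r-\ln(1+r)\le F(w)-F(z)-\nabla F(z)^T(w-z)\le-r-\ln(1-r).\tag{8}$$

The lower bound in (8) holds for all $r$. The usual proofs integrate (4) and (6) along segments. Under Definition 2.1 the integrated inequalities hold on almost every segment, and therefore on all segments by continuity.

**Lemma 2.1** *Suppose self-concordant functions $F_j$ converge pointwise on $\mathbb R^d$ to $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$, and $\operatorname{dom}F$ is nonempty and open. Then $F$ is self-concordant.*

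**Proof:** On compact subsets of $\operatorname{dom}F$ the convergence is uniform and the gradients are eventually bounded [15, Theorems 10.6 and 10.8]. The lower bound in (8) then bounds the Hessians locally, and (6) bounds their Lipschitz constants. By the Arzelà–Ascoli theorem the Hessians converge locally uniformly. So $F$ has a locally Lipschitz Hessian and satisfies (5).

The upper bound in (8), applied to $F_j$, shows that $w\in\operatorname{dom}F$ whenever $\|w-z\|_z<1$ in the norm of $F$. Let $\bar z$ be a boundary point and $g(t)=F(z+t(\bar z-z))$. Then $g''(t)\ge(1-t)^{-2}$, so $g(t)\to\infty$ as $t\uparrow1$. Hence $F$ is closed [15, Theorem 7.5]. □

In the rest of this section $\mu=1$ and $z=(x,y)$. For a matrix $A$ and a random vector $\xi$ with finite second moments, let

$$\rho(x,\xi)=\min_y\Big[F(z)+\tfrac12|Az-\xi|^2\Big],\qquad(\mathcal RF)(x)=\mathbb E\,\rho(x,\xi).\tag{9}$$

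We call $F$ *regular* if it is self-concordant, is $C^3$ on the whole space, and satisfies $\ell I\preceq\nabla^2F\preceq LI$ for some $0<\ell\le L<\infty$.

### 2.2 Properties of the Barrier Recourse Function

Let $F$ be regular. By the implicit function theorem the minimizer $z^*=(x,y^*)$ in (9) is a $C^2$ function of $(x,\xi)$. The gradient of $\rho$ is a $C^2$ function of $(z^*,\xi)$, so $\rho$ is $C^3$. Fix $h\ne0$ and put

$$a=\nabla_x^2\rho[h,h],\qquad b=\nabla_x^3\rho[h,h,h],\qquad s=(D_xz^*)h.$$

Derivatives of $F$ and local norms are evaluated at $z^*$. Let $\mathcal H=\nabla^2F+A^TA$. A vector is *vertical* if its $x$-component is zero. Let $e$ be the unique vertical vector with

$$\mathcal H[e,e']=\nabla^3F[s,s,e']\quad\text{for all vertical }e'.\tag{10}$$

**Lemma 2.2** *We have $\mathcal H[s,e']=0$ for all vertical $e'$, and*

$$a=\|s\|^2+|As|^2,\qquad b=\nabla^3F[s,s,s],\qquad\nabla_\xi a=Ae.$$

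**Proof:** Differentiating the optimality condition in $x$ gives $\mathcal H[s,e']=0$. Therefore $a=\mathcal H[s,(h,0)]=\mathcal H[s,s]$.

Now differentiate $a=\mathcal H[s,s]$ in any direction of $(x,\xi)$. The variation of $s$ is vertical and contributes nothing. The derivative is thus $\nabla^3F[s,s,\dot z]$, where $\dot z$ is the variation of $z^*$. In the direction $(h,0)$ this gives $b$.

In a direction $(0,u)$, the vector $\dot z$ is vertical and satisfies $\mathcal H[\dot z,e']=u^TAe'$ for all vertical $e'$. By (10), $\nabla^3F[s,s,\dot z]=\mathcal H[e,\dot z]=u^TAe$. □

The formulas for $a$ and $b$ correspond to [5, Lemma 2.2], and they give $|b|\le2a^{3/2}$. The next lemma improves this wherever $a$ varies with the noise.

**Lemma 2.3** *For regular $F$,*

$$|b|\le2a^{3/2}-\big|\nabla_\xi\,a^{3/4}\big|^2.\tag{11}$$

**Proof:** By scaling $h$ and changing its sign, assume $a=1$ and $b\ge0$. Put $g=Ae$, $p=As$ and $X=\|s\|^2=1-|p|^2$. We must show that $b\le2-\frac9{16}|g|^2$. By (10) and Lemma 2.2,

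$$\nabla^3F[s,s,e]=\|e\|^2+|g|^2,\qquad\nabla^2F[s,e]=-p^Tg.$$

By (6), $\|e\|^2+|g|^2\le2X\|e\|\le X^2+\|e\|^2$, so $|g|\le X$. If $X\le1/2$, then $b+|g|^2\le2X^{3/2}+X^2<2$, which suffices.

Otherwise $|p|^2<1/2$. Apply (6) to the directions $s,s,s+e$:

$$\begin{aligned}b+\|e\|^2+|g|^2&=\nabla^3F[s,s,s+e]\le2X\|s+e\|\\&\le X^2+\|s+e\|^2=X^2+X-2p^Tg+\|e\|^2.\end{aligned}$$

Since $X^2+X=2-3|p|^2+|p|^4\le2-\frac52|p|^2$, we obtain

$$b+|g|^2\le2-\tfrac52|p|^2-2p^Tg\le2+\tfrac25|g|^2.$$

Thus $b\le2-\frac35|g|^2\le2-\frac9{16}|g|^2$. □

### 2.3 Self-Concordance of the Expected Recourse Function

**Theorem 2.1** *Let $F$ be self-concordant, and suppose every section $\{y:(x,y)\in\operatorname{dom}F\}$ is bounded. If $\kappa(\xi)\le1/2$, then $\mathcal RF$ is self-concordant. Its domain is the projection of $\operatorname{dom}F$ onto the $x$-space.*

**Proof:** We establish the conclusion for four classes of functions $F$ in turn. In each class $F(x,\cdot)$ is bounded below. Since $\mathbb E|\xi|^2<\infty$, the function $\mathcal RF$ is finite exactly on the projection of $\operatorname{dom}F$, which is open and nonempty. So Lemma 2.1 applies to each limit taken below.

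*Step 1: $F$ is regular.* By Lemma 2.2, $\ell|h|^2\le a\le(L+\|A\|^2)|h|^2$. By (11), $b$ and $\nabla_\xi a^{3/4}$ are bounded as well. We may therefore differentiate three times under the expectation. Cutoff and mollification extend (3) to bounded $C^1$ functions with bounded gradient, and in particular to $a^{3/4}$. Using (11), (3) and Jensen's inequality in this order,

$$|\mathbb Eb|\le2\mathbb Ea^{3/2}-\mathbb E|\nabla_\xi a^{3/4}|^2\le2\mathbb Ea^{3/2}-2\operatorname{Var}a^{3/4}=2(\mathbb Ea^{3/4})^2\le2(\mathbb Ea)^{3/2}.$$

This is (4) for $\mathcal RF$.

*Step 2: $F$ is finite and self-concordant, with $\ell I\preceq\nabla^2F\preceq LI$.* Add a constant so that $F\ge0$. For $0<r<1$, let $\tilde F$ be the convolution of $F$ with a smooth even probability density supported in the ball of radius $r/\sqrt L$. By (4) and (7),

$$|\nabla^3\tilde F(z)[h,h,h]|\le2(1-r)^{-3}\|h\|_z^3,\qquad\nabla^2\tilde F(z)[h,h]\ge(1-r)^2\|h\|_z^2.$$

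Hence $F_r=(1-r)^{-12}\tilde F$ is regular. Since $F\le\tilde F\le F+r^2/2$,

$$\mathcal RF\le\mathcal RF_r\le(1-r)^{-12}(\mathcal RF+r^2/2).$$

Let $r\to0$.

*Step 3: $F$ is self-concordant and strongly convex.* Let $F^\delta(z)=\min_w[F(w)+|w-z|^2/(2\delta)]$. The minimizer satisfies $z=w+\delta\nabla F(w)$, and this relation is a diffeomorphism between $\operatorname{dom}F$ and the whole space. Put $H=\nabla^2F(w)$ and $d=(I+\delta H)^{-1}h$. Then

$$\nabla^2F^\delta(z)=H(I+\delta H)^{-1},\qquad\nabla^3F^\delta(z)[h,h,h]=\nabla^3F(w)[d,d,d]\quad\text{a.e.}$$

Since $d^THd\le\nabla^2F^\delta(z)[h,h]$, Step 2 applies to $F^\delta$. As $\delta\downarrow0$, the functions $F^\delta$ increase to the closed function $F$. Their level sets are compact, so the minima in (9) also increase to the minimum for $F$. By monotone convergence, $\mathcal RF^\delta\to\mathcal RF$.

*Step 4: $F$ is as in the statement.* Apply Step 3 to $F+\epsilon|z|^2$. The sections are bounded, so $\mathcal R(F+\epsilon|z|^2)\to\mathcal RF$ pointwise as $\epsilon\to0$. □

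## 3 Multistage Stochastic Convex Programs

### 3.1 Self-Concordance at Every Stage

**Proof of Theorem 1.1:** We use backward induction on $t$. Suppose $\eta_{t+1}/\mu$ is self-concordant, and is finite at $z_t$ for every feasible trajectory $z_T$. Then

$$F=c_t^Tx_t/\mu+B_t+\eta_{t+1}/\mu$$

is self-concordant, and its domain has bounded sections in $x_t$. The function $\eta_t/\mu$ equals $\mathcal RF$ for the matrix $A_t/\sqrt\mu$ and the noise $\xi_t/\sqrt\mu$. This noise has Poincaré constant $\kappa(\xi_t)/\mu\le1/2$, so Theorem 2.1 completes the induction step. Finally, $f/\mu$ is a sum of self-concordant functions. □

Bounded noise that fails (3) can be perturbed so that the theorem applies.

**Corollary 3.1** *Suppose each $\xi_t$ takes values in a ball of radius $r>0$. Add to each $\xi_t$ an independent $N(0,4r^2I)$ vector. For the perturbed problem, the functions (2) are $\mu$-self-concordant whenever $\mu\ge22r^2$.*

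**Proof:** The convolution of $N(0,\delta^2I)$ with a law supported in a ball of radius $r$ has Poincaré constant at most $\delta^2\exp(4r^2/\delta^2)$ [2]. For $\delta=2r$ this is less than $11r^2$. □

### 3.2 Properties of the First Stage Objective Function

Put $\tau=1/\mu$ and

$$\Theta=\sum_{t=1}^T\vartheta_t,\qquad\Phi(x,\tau)=\tau f(x,1/\tau),\qquad\Phi^*(\tau)=\inf_x\Phi(x,\tau).$$

Let $f_0(x)$ be the value of (1) when $x_1=x$ is fixed, and let $f_0^*=\inf f_0$. The following lemma needs no relation between $\mu$ and $\kappa$.

**Lemma 3.1** *Let $x$ be the first decision of a feasible trajectory.*

*(i) $\Phi(x,\cdot)$ is concave on $(0,\infty)$, and all its slopes are at least $f_0(x)$.*

*(ii) $\Phi^*(\tau)-\Theta\ln\tau$ is convex on $(0,\infty)$, and all its slopes are at most $f_0^*$.*

**Proof:** By dynamic programming, $\Phi(x,\tau)$ is the infimum of $\tau\,\mathrm{cost}(z)+\mathbb E\sum_tB_t(z_t)$ over policies $z$ with $x_1=x$. Here $\mathrm{cost}(z)$ is the objective of (1). This gives concavity in $\tau$.

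The set $Z$ of feasible trajectories is bounded, because the assumption on sections leaves it no recession direction. Hence $\sum_tB_t$ is bounded below on $Z$, and $\liminf_{\tau\to\infty}\Phi(x,\tau)/\tau\ge f_0(x)$. This proves (i).

For (ii), substitute $w=\tau z$. Then $\Phi^*(\tau)-\Theta\ln\tau$ is the infimum over policies $w$ of a linear function of $w$ plus

$$\mathbb E\sum_t\frac{|A_tw_t-\tau\xi_t|^2}{2\tau}+\mathbb E\sum_t\big[B_t(w_t/\tau)-\vartheta_t\ln\tau\big].$$

The first sum is jointly convex in $(w,\tau)$. Along a direction $(h,\epsilon)$, a term of the second sum has second derivative

$$\nabla^2B_t[d,d]-2(\epsilon/\tau)\nabla B_t^Td+\vartheta_t(\epsilon/\tau)^2\ge0,\qquad d=(h-\epsilon z_t)/\tau.$$

So the infimum is convex in $\tau$.

Finally, fix $\bar z\in Z$, a feasible policy $z$, and $0<\epsilon<1$. The policy $(1-\epsilon)z+\epsilon\bar z$ takes values in a compact subset of $Z$, on which the barriers are bounded. Letting $\tau\to\infty$ and then $\epsilon\to0$ gives $\limsup_{\tau\to\infty}\Phi^*(\tau)/\tau\le\mathrm{cost}(z)$. This proves the bound on the slopes. □

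## 4 An Interior Decomposition Algorithm

As in [5], we assume that the gradient and Hessian of $f$ are available exactly, and we count first stage Newton iterations. When Theorem 1.1 applies, the Hessian is positive definite, because the domain is bounded and contains the ellipsoids of (7). Define

$$\Delta x=-[\nabla_x^2\Phi]^{-1}\nabla_x\Phi,\qquad\delta(x,\tau)=\big(\nabla_x^2\Phi[\Delta x,\Delta x]\big)^{1/2}.$$

**Algorithm 1** Prototype short step algorithm

> Given $\mu^0>\bar\mu>0$ and $x$ with $\delta(x,1/\mu^0)\le1/4$, set $\tau=1/\mu^0$.
>
> While $\tau<1/\bar\mu$:
>
> 1. Set $\tau:=\min\{(1+1/(2\sqrt\Theta))\tau,\ 1/\bar\mu\}$.
> 2. While $\delta(x,\tau)>1/4$, set $x:=x+\Delta x/(1+\delta(x,\tau))$.

**Theorem 4.1** *If $\bar\mu\ge2\max_t\kappa(\xi_t)$, then Algorithm 1 stops after at most $15\lceil3\sqrt\Theta\ln(\mu^0/\bar\mu)\rceil$ Newton iterations. Its output satisfies $f_0(x)-f_0^*\le\frac32\Theta\bar\mu$.*

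**Proof:** By Theorem 1.1, $\Phi(\cdot,\tau)$ is self-concordant for every $\tau$ that is visited. Let $\phi(x,\tau)=\Phi(x,\tau)-\Phi^*(\tau)$. By (8), a damped step with $\delta>1/4$ reduces $\phi$ by at least $\delta-\ln(1+\delta)>0.026$. Also by (8), $\delta\le1/4$ implies $\phi\le-\delta-\ln(1-\delta)<0.038$.

Consider an update from $\tau$ to $\tau^+=(1+\gamma)\tau$, and put $\tau^-=(1-\gamma)\tau$. By Lemma 3.1(i), $\Phi(x,\tau^+)\le2\Phi(x,\tau)-\Phi^*(\tau^-)$. Lemma 3.1(ii) then gives

$$\phi(x,\tau^+)\le2\phi(x,\tau)+2\Phi^*(\tau)-\Phi^*(\tau^-)-\Phi^*(\tau^+)\le2\phi(x,\tau)-\Theta\ln(1-\gamma^2).$$

Since $\gamma^2\le1/(4\Theta)$, the right side is less than $0.076+1/3$. So at most 15 steps follow each update. The number of updates is bounded using $\ln(1+1/(2\sqrt\Theta))\ge1/(3\sqrt\Theta)$.

At termination, apply the slope bounds of Lemma 3.1 on $[\tau/2,\tau]$:

$$\tfrac\tau2f_0(x)\le\Phi(x,\tau)-\Phi(x,\tau/2)\le0.038+\Phi^*(\tau)-\Phi^*(\tau/2)\le0.038+\Theta\ln2+\tfrac\tau2f_0^*.$$

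This gives the accuracy bound. □

The theorem follows the central path down to $\mu=2\kappa$ and no further. For the unregularized problem this guarantees accuracy $3\kappa\Theta$. Replacing the noise by its mean guarantees accuracy $\frac12\sum_t\operatorname{tr}\operatorname{Cov}\xi_t$, by Jensen's inequality. The first bound is therefore informative only when $\Theta$ is small compared with the total dimension of the noise, as it can be with ellipsoidal constraints. When the terms $\mu B_t$ are actual costs, such as logarithmic utilities, (2) is itself the problem to be solved.

## 5 Loss of Self-Concordance Below the Poincaré Constant

We now prove Theorem 1.2. We construct a block of stages that keeps the second derivative of the recourse function at the origin fixed and multiplies its cubic Taylor coefficient by more than two. We then repeat the block $J$ times.

By the scaling used in Section 3.1 we may assume $\mu=1<\kappa(\xi)$. Let $\xi$ take values in $\mathbb R^m$. Choose a test function $\psi$ with $\operatorname{Var}\psi(\xi)>\mathbb E|\nabla\psi(\xi)|^2$. After adding a small linear function and a constant, we have

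$$\mathbb E\psi(\xi)=0,\qquad V:=\mathbb E\psi(\xi)^2>\mathbb E|\nabla\psi(\xi)|^2>0.$$

All derivatives of $\psi$ of positive order are bounded. Choose $\beta>1$ and $0<\lambda<1$ so close to 1 that

$$k:=\mathbb E|\nabla\psi(\xi)|^2/\lambda\quad\text{satisfies}\quad q:=2\beta k/V<2.\tag{12}$$

For a vector $y$ of any dimension, let $I_R(y)$ be the sum of $-\ln(1-t^2/R^2)$ over its coordinates $t$. This is the logarithmic barrier of a box.

### 5.1 The Barrier of One Block

For $L\ge1$ define

$$\begin{aligned}\varphi(r)&=\min_v\big[Lv-\ln v-\ln(r+v)\big]-1-\ln L\\&=1+\max_{0<p<L}\big[-pr+\ln p+\ln(1-p/L)\big].\end{aligned}\tag{13}$$

The two expressions agree by Fenchel duality.

**Lemma 5.1** *The function $\varphi$ is smooth and self-concordant on $\mathbb R$, and each of its derivatives of positive order is bounded. As $L\to\infty$, it increases to $-\ln r$ for $r>0$ and to $\infty$ for $r\le0$. Moreover, $\varphi''(r)\to r^{-2}$ for $r>0$.*

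**Proof:** The maximizer satisfies $r=1/p-1/(L-p)$. Hence

$$\varphi'=-p,\qquad\varphi''=\big(p^{-2}+(L-p)^{-2}\big)^{-1},\qquad|\varphi'''|=2(\varphi'')^3\big|p^{-3}-(L-p)^{-3}\big|\le2(\varphi'')^{3/2}.$$

The derivative $dp/dr=-\varphi''$ is a smooth function of $p\in[0,L]$. So every derivative of $\varphi$ of positive order is such a function, and is bounded. The limits follow from (13) and from $p\to1/r$ for $r>0$. □

For $y=(y_1,\dots,y_n)\in(\mathbb R^m)^n$ and $w\in\mathbb R$, put

$$S(y)=n^{-1/2}\sum_{i=1}^n\psi(y_i),\qquad P(w,y)=\beta\big[\varphi(S+w)+\varphi(S-w)\big]+\tfrac12\lambda(1-\lambda)|y|^2.$$

**Lemma 5.2** *For fixed $L$ and all large $n$, the function $P$ is self-concordant. For every $R$, the function $P(w,y)+I_R(w)+I_R(y)$ is then a barrier with finite complexity value.*

**Proof:** Fix a direction $(h,d)$. Let $p_\pm=\nabla S^Td\pm h$ and

$$N=\beta\sum_\pm\varphi''(S\pm w)p_\pm^2+\lambda(1-\lambda)|d|^2.$$

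Because $S$ is separable, $S_2:=\nabla^2S[d,d]=O(n^{-1/2}|d|^2)$ and $S_3:=\nabla^3S[d,d,d]=O(n^{-1/2}|d|^3)$. The second derivative of $P$ along $(h,d)$ is

$$N+\beta\sum_\pm\varphi'S_2=(1+O(n^{-1/2}))N.$$

The third derivative has absolute value

$$\Big|\beta\sum_\pm\big(\varphi'''p_\pm^3+3\varphi''p_\pm S_2+\varphi'S_3\big)\Big|\le\big(2\beta^{-1/2}+O(n^{-1/2})\big)N^{3/2}.$$

By Lemma 5.1 these estimates are uniform in the point and the direction. Since $\beta>1$, the first claim follows. For the second, $I_R$ is a barrier with Hessian at least $2R^{-2}I$, and $\nabla P$ is bounded on the box. □

### 5.2 The Optimal Policy Within One Block

Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$. Consider square integrable policies in which $y_i$ depends on $\xi_1,\dots,\xi_i$, and put

$$\mathcal J(y)=\mathbb E\Big[P(0,y)+\tfrac12\sum_i|\lambda y_i-\xi_i|^2+2I_R(y)\Big].$$

For $n$ as in Lemma 5.2, $\mathcal J$ is lower semicontinuous and strongly convex on $L^2$. It has a minimizer $y^*$, and

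$$\mathcal J(y)\ge\mathcal J(y^*)+\tfrac12\lambda^2\,\mathbb E|y-y^*|^2.\tag{14}$$

Let $S^*=S(y^*)$. Let $\pi_L$ be the probability measure on $\mathbb R$ with density proportional to $\exp(-q\varphi(s)-s^2/(2V))$.

**Lemma 5.3** *Fix $L$. If $\chi$ is smooth, and $\chi$ and each of its derivatives are bounded, then*

$$\lim_{n\to\infty}\limsup_{R\to\infty}\Big|\mathbb E\chi(S^*)-\int\chi\,d\pi_L\Big|=0.$$

**Proof:** Let $g$ be smooth, with each derivative of positive order bounded. Define

$$U_{n,R}(g)=\inf_y\mathbb E\Big[g(S(y))+\tfrac\lambda2\sum_i|y_i-\xi_i|^2+2I_R(y)\Big].$$

Let $U_n(g)$ be the same infimum without $I_R$. Bounded policies are dense in $L^2$, so $U_{n,R}(g)\to U_n(g)$ as $R\to\infty$.

With $\zeta$ a standard normal variable, put

$$W(t,s)=-\frac Vk\ln\mathbb E\exp\Big(-\frac kVg\big(s+\sqrt{V(1-t)}\,\zeta\big)\Big).$$

Then $W(1,\cdot)=g$, and the heat equation gives

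$$W_t+\tfrac V2W_{ss}-\tfrac k2W_s^2=0.\tag{15}$$

Each derivative of $e^{-kg/V}$ is bounded by a multiple of $e^{-kg/V}$. Together with (15), this shows that each derivative of $W$ of positive order is bounded.

Let $\Delta=n^{-1/2}\psi(\xi)$, and consider one step of dynamic programming:

$$\min_d\Big[W\big(t+\tfrac1n,\ s+n^{-1/2}\psi(\xi+d)\big)+\tfrac\lambda2|d|^2\Big].$$

The first term is $O(n^{-1/2})$-Lipschitz in $d$, so we may restrict attention to $|d|=O(n^{-1/2})$. On this range the first term equals

$$W(t+\tfrac1n,s+\Delta)+n^{-1/2}W_s(t,s)\nabla\psi(\xi)^Td+O\big((|\Delta|+n^{-1/2})/n\big).$$

Minimizing over $d$ contributes $-W_s^2|\nabla\psi(\xi)|^2/(2\lambda n)$. Next expand $W(t+\frac1n,s+\Delta)$ to second order in $\Delta$. The remainder is $O(\min(|\Delta|^3,\Delta^2))$, and its expectation is $o(1/n)$ by dominated convergence. We have $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=V/n$. By (15), the expected minimum is therefore $W(t,s)+o(1/n)$, uniformly in $t$ and $s$. Backward induction over the $n$ stages gives

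$$U_n(g)\to U(g):=W(0,0).$$

Completing the square shows that $\mathcal J$ differs by a constant from the functional defining $U_{n,R}(g_0)$, where $g_0=2\beta\varphi$. Using $y^*$ as a trial policy, we get for $\epsilon$ of either sign

$$U_{n,R}(g_0+\epsilon\chi)-U_{n,R}(g_0)\le\epsilon\,\mathbb E\chi(S^*).$$

Divide by $\epsilon$, and let $R\to\infty$, then $n\to\infty$, then $\epsilon\to0$ from each side. By (12), the derivative of $U(g_0+\epsilon\chi)$ at $\epsilon=0$ is $\int\chi\,d\pi_L$. □

For $\omega>0$ define

$$H(s)=2\beta\varphi''(s)+\frac2{R^2},\qquad D(s)=\frac{H(s)}{1+\omega^2H(s)},\qquad\Gamma=\frac{\omega^3\,\mathbb E[D(S^*)^3]}{(\mathbb ED(S^*))^{3/2}}.\tag{16}$$

**Lemma 5.4** *The numbers $\omega,L,n,R$ can be chosen so that Lemma 5.2 applies and $\Gamma>2$.*

**Proof:** Fix $\omega$, and let $R$, $n$ and $L$ tend to infinity in this order. Dropping $2/R^2$ from $H$ changes $D$ by at most $2/R^2$, and $0\le D\le\omega^{-2}$. By Lemmas 5.3 and 5.1 and dominated convergence, $\Gamma$ approaches

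$$\Gamma_\infty=\frac{\omega^3\int D_\infty^3\,d\pi}{(\int D_\infty\,d\pi)^{3/2}},\qquad D_\infty(s)=\frac{2\beta}{s^2+2\beta\omega^2},$$

where $\pi$ has density proportional to $s^qe^{-s^2/(2V)}$ on $s>0$.

For $\omega\le1$, the interval $(0,\omega)$ contributes at least a constant times $\omega^{q-2}$ to the numerator. Put $p=1-q/2\in(0,1)$. Then $D_\infty(s)=O(\omega^{-p}s^{p-2})$, and $s^{q+p-2}=s^{q/2-1}$ is integrable at zero. So the denominator is $O(\omega^{-3p/2})$. It follows that $\Gamma_\infty$ is at least a constant times $\omega^{(q-2)/4}$. Since $q<2$, this exceeds 3 for small $\omega$. □

### 5.3 Accumulation Across the Blocks

Fix the parameters of Lemma 5.4, and put $a=\mathbb ED(S^*)$ and $\sigma=\omega\sqrt a$. The instance has zero linear costs. Its first stage chooses a scalar $u_0$, with barrier $I_1(u_0)$. Block $j=1,\dots,J$ has $n+1$ stages:

- For $i\le n$, stage $i$ chooses $y_i^j\in\mathbb R^m$. Its barrier is $I_R(y_i^j)$, and $A_tz_t=\lambda y_i^j$.
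- Stage $n+1$ chooses a scalar $u_j$ and has $A_t=0$. Its barrier is $P(w_j,y^j)+I_R(w_j)+I_R(y^j)$, where $w_j=u_{j-1}-\sigma u_j$.

To the last barrier we add

$$Q_J(u_J)=-\ln(1+2ru_J)-2\ln(1-ru_J),\qquad r=\sqrt{a/6}.$$

The zero trajectory is feasible and all sections are bounded. The dimensions and complexity values are bounded independently of $J$.

For $j<J$, the recourse function at the start of block $j+1$ depends only on $u_j$. Denote this convex function by $Q_j(u_j)$.

**Lemma 5.5** *For $0\le j\le J$, as $u\to0$,*

$$Q_j(u)=Q_j(0)+\tfrac12au^2+\tfrac16b_ju^3+O(u^4),\qquad b_j=-12r^3\,\Gamma^{J-j}.$$

**Proof:** For $j=J$ this is a direct expansion. Assume the claim for $j$, so that $Q_j$ is minimized at zero. Put

$$\Psi(w,s)=\beta\big[\varphi(s+w)+\varphi(s-w)-2\varphi(s)\big]+I_R(w),$$

$$M(u,s)=\inf_{u'}\big[\Psi(u-\sigma u',s)+Q_j(u')-Q_j(0)\big].$$

By dynamic programming,

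$$Q_{j-1}(u)=\text{const}+\inf_y\big[\mathcal J(y)+\mathbb EM(u,S(y))\big].\tag{17}$$

We have $\Psi(w,s)\ge w^2/R^2$, and $\Psi(w,s)=\frac12H(s)w^2+O(w^4)$ uniformly in $s$. The choice $u'=0$ gives $M=O(u^2)$, so the infimum defining $M$ may be restricted to $u'=O(u)$. On this range the objective is

$$\tfrac12H(s)(u-\sigma u')^2+\tfrac12au'^2+\tfrac16b_ju'^3+O(u^4).$$

Its quadratic part has curvature at least $a$. That part is minimized at $u'=\omega D(s)u/\sqrt a$, with value $\frac12D(s)u^2$. The cubic term has slope $O(u^2)$ on the range considered, so moving away from this point gains only $O(u^4)$. Hence, uniformly in $s$,

$$M(u,s)=\tfrac12D(s)u^2+\tfrac16b_j\omega^3a^{-3/2}D(s)^3u^3+O(u^4).\tag{18}$$

The functions $D(S(y))$ and $D(S(y))^3$ are Lipschitz in $y$. Therefore, for some constant $C'$,

$$|\mathbb EM(u,S(y))-\mathbb EM(u,S^*)|\le C'u^2(\mathbb E|y-y^*|^2)^{1/2}+O(u^4).$$

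By (14), the infimum in (17) is $\mathcal J(y^*)+\mathbb EM(u,S^*)+O(u^4)$. Taking expectations in (18) gives the coefficients $a$ and $b_{j-1}=\Gamma b_j$. □

**Proof of Theorem 1.2:** Part (i) was noted above. By Lemma 5.5,

$$f(u,1)=f(0,1)+\tfrac12(a+2)u^2+\tfrac16b_0u^3+O(u^4),\qquad|b_0|\ge12r^32^J.$$

Suppose $f(\cdot,1)$ is $\alpha$-self-concordant. Comparing cubic terms in (8), applied to $f/\alpha$, gives $|b_0|\le2\alpha^{-1/2}(a+2)^{3/2}$. Hence $\alpha\le C4^{-J}$, which is (ii).

For the last assertion, the normalized covariance matrix has an eigenvalue greater than 1. We can then take $\psi$ affine and $\beta=\lambda=1$, and (12) still holds. Now $S$ is affine and $P=\varphi(S+w)+\varphi(S-w)$, so Lemma 5.2 is immediate. The proofs of Lemmas 5.3–5.5 are unchanged.

It remains to express $P$ by linear inequalities. In the last stage of each block, replace $P$ by two new decisions $v_\pm$, with linear cost $L(v_++v_-)$ and barrier

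$$-\sum_\pm\big[\ln v_\pm+\ln(S\pm w+v_\pm)+\ln(1-v_\pm/R')\big].$$

By (13), minimizing over $v_\pm$ restores $P$ up to a constant, with $\varphi$ replaced by a smooth convex function $\tilde\varphi$. The arguments $S\pm w$ lie in a fixed bounded interval. On that interval $\tilde\varphi\to\varphi$ with all derivatives as $R'\to\infty$, by the implicit function theorem. By (14) the optimal block policy converges in $L^2$, so $\Gamma>2$ persists for large $R'$.

Fix such an $R'$, and define $H$, $D$, $a$ and $\sigma$ from $\tilde\varphi$. The proof of Lemma 5.5 uses only this bounded range of arguments, so it applies again. All the sets are now polyhedra, and all the barriers are logarithmic. □

## 6 Conclusions And Future Work

For problems of the form (1), the Poincaré constant of the noise determines, within a factor of two, the barrier parameter above which expected recourse functions are self-concordant for all horizons and barriers. For $\mu\ge2\kappa$ nothing is lost at any stage, and the complexity value is a sum over stages. For $\mu<\kappa$ the loss can be exponential in the horizon.

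Several questions are left open:

- We do not know what happens for $\kappa\le\mu<2\kappa$.
- When $\mu$ lies between the largest covariance eigenvalue and $\kappa$, our examples use a specially constructed barrier. Logarithmic barriers of polyhedra might behave better on finite trees in that range.
- Theorem 1.2 bounds the self-concordance parameter. It is not a lower bound on the number of iterations of every algorithm.
- Stagewise dependent noise, random constraint matrices and inexact derivatives are not covered.
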